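# Tight Bounds on Stopping Distributed Economic Dispatch over Time-Varying Directed Networks with Unknown Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient push-sum solves the economic dispatch problem (EDP) asymptotically over time-varying directed networks with bounded delays. This paper studies when, and how soon, the agents can commit to the exact optimal price. The $N$ agents are deterministic, share a clock, and may send messages of any size. They know their out-degrees and the connectivity period $T$, but not the delay bound $\bar\tau$. For arbitrary prior knowledge about the generator fleet, we define an index $\Psi$ that measures how many copies of the true fleet fit inside a possible fleet with a different price. One rule decides within $(N+\Psi)(T+\bar\tau)$ steps. If at least one copy fits, no algorithm saves more than $2(T+\bar\tau)$ steps in the worst case, and in several standard cases the bound is exact. In contrast, if $N\ge3$ and each agent's data can affect the price, no algorithm always lets all agents decide and then switch off their transmitters, even with identifiers and known $N$.**

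***Index Terms*—Anonymous networks, economic dispatch, lower bounds, stopping rule, time-varying networks, unknown delays.**

## I. Introduction

The economic dispatch problem (EDP) asks for the cheapest way to divide a demand among generators of limited capacity. Its solution is determined by one number, the optimal incremental cost, or price. Yang *et al.* [1] show that gradient push-sum finds this price asymptotically over time-varying directed networks with bounded delays. Their agents need no identifiers and no knowledge of the delay bound. Their iteration ends with a test that involves a network-wide maximum and comes with no error bound. It is therefore natural to ask how far convergence can be strengthened to a local, final and correct decision.

Existing stopping rules for delayed consensus use known bounds on the delays and the diameter [2]. For fixed anonymous networks, Boldi and Vigna [3] characterize what is computable under arbitrary prior knowledge. For undirected time-varying networks without delays, Di Luna and Viglietta obtain terminating algorithms from leaders or from a bound on the network size [4], [5]. Viglietta [6] extends their method to directed networks, with exponential termination time. The closest work is [7], which determines the exact, linear, worst-case termination time of counting in directed time-varying networks with a known number of leaders.

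To our knowledge, no such bound is available for an unknown delay bound or for general prior knowledge. Unknown delays remove the usual guarantee that every agent is heard within a known time. The contributions of this paper are as follows.

1) For any prior knowledge and a known connectivity period, we give a rule that never errs and decides within $(N+\Psi)(T+\bar\tau)$ steps. The index $\Psi$ depends only on the fleet and the prior knowledge.
2) We prove a lower bound for all deterministic algorithms, on simple digraphs. It matches within $2(T+\bar\tau)$ steps whenever the prior knowledge allows additional agents that change the price. It also shows that a decision can be guaranteed if and only if $\Psi<\infty$.
3) For fleets with at least two types of agent, we characterize when a decision can be guaranteed without knowing $T$.
4) We show that three or more agents, each of whose data can affect the price, cannot be guaranteed to decide and then halt. This obstruction needs both switching and an unknown delay bound.

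Sections II and III describe the model and define $\Psi$. Section IV proves the results. Section V evaluates them for common kinds of prior knowledge, and Section VI concludes.

## II. Preliminaries and Notations

There are $N\ge2$ agents with a common clock $t=0,1,\dots$. At step $t$ they communicate over a digraph $\mathcal G(t)$ without loops or parallel links. Agent $i$ learns its out-degree $d_i(t)$ and broadcasts one message. The copy on link $(i,j)$ arrives exactly once, at time $t+1+\tau_{ij}(t)$. This is the delay model of the augmented digraph in [1, proof of Theorem 2].

*Assumption 1:* For every $t$, the union of $\mathcal G(t),\dots,\mathcal G(t+T-1)$ is strongly connected.

*Assumption 2:* All delays are integers in $[0,\bar\tau]$ for some finite $\bar\tau$.

*Notations:* We write $B=T+\bar\tau$. A multiset is a boldface vector of multiplicities, and $|\mathbf n|$ is its size. We say that $\mathbf n'$ *contains* $\mathbf n$ if $\mathbf n'\ge\mathbf n$ entrywise.

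## III. Problem Formulation

### A. Fleets and Prices

The *type* $a$ of an agent consists of a cost $C_a$, a range $X_a=[x_a^{\min},x_a^{\max}]\subset\mathbb R_+$, a virtual local demand $D_a$, and an optional label. A *fleet* $\mathbf n=(n_a)$ is the multiset of the agents' types. Throughout, $N=|\mathbf n|$, and $q$ is the number of distinct types in $\mathbf n$. The EDP is

$$\min\sum_i C_i(x_i)\quad\text{subject to}\quad\sum_i x_i=D:=\sum_iD_i,\quad x_i\in X_i .$$

Let $x_a(\lambda)$ minimize $C_a(x)-\lambda x$ over $X_a$.

*Assumption 3:* The costs are strictly convex and continuously differentiable, and $\sum_a n_a(x_a(\lambda)-D_a)=0$ has a unique solution $\lambda^*(\mathbf n)$.

The optimal dispatch is then $x_a(\lambda^*)$. Uniqueness holds whenever some generator is strictly inside its range at the optimum. Proportional fleets have the same price.

The *prior knowledge* is an arbitrary set $\mathcal K$ of fleets satisfying Assumption 3, known to include the true fleet. A *rival* of $\mathbf n$ is a fleet $\mathbf n'\in\mathcal K$ with $\lambda^*(\mathbf n')\ne\lambda^*(\mathbf n)$.

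### B. Algorithms and Decision Time

All agents run the same deterministic program, with no limit on memory, computation or message size. Identifiers, if present, are labels. An *execution* is specified by the types, graphs and delays. The *view* of agent $i$ is defined by $h_i(0)=$ its type and

$$h_i(t+1)=\big(h_i(t),\,d_i(t),\,M_i(t+1)\big).$$

Here $M_i(t+1)$ is the multiset that has one pair $(h_j(s),d_j(s))$ for each message arriving at time $t+1$, where $j$ is the sender and $s$ is the sending step. A view determines its own time. By induction, the state of an agent under any algorithm is a function of its view.

An agent *decides* by irrevocably announcing a price. It may keep transmitting afterwards. An algorithm is *valid* if every announcement is correct in every execution of a fleet in $\mathcal K$ that satisfies Assumption 1 with the given $T$ and Assumption 2 with any $\bar\tau$.

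For a valid algorithm, consider the time by which all agents have decided, in the worst execution of $\mathbf n$ with parameters $T$ and $\bar\tau$. Let $t^*(\mathbf n,\bar\tau)$ be the least such time over all valid algorithms.

### C. The Index $\Psi$

For two fleets, define

$$\kappa=\min_{a:\,n_a>0}\frac{n'_a}{n_a},\qquad \Psi(\mathbf n,\mathbf n')=\sum_{a:\,n_a>0}\min\{n'_a-1,\lfloor\kappa n_a\rfloor\},\tag{1}$$

except that $\Psi(\mathbf n,\mathbf n')=-1$ when $\kappa=0$. Thus $\kappa$ is the fractional number of copies of $\mathbf n$ that fit inside $\mathbf n'$. Let $\Psi(\mathbf n)$ be the supremum of $\Psi(\mathbf n,\mathbf n')$ over all rivals, or $-1$ if there are none.

Each summand in (1) lies in $[\kappa n_a-1,\kappa n_a]$, and it equals $\kappa n_a-1$ for a type attaining $\kappa$. Hence

$$\kappa N-q\le\Psi(\mathbf n,\mathbf n')\le\kappa N-1.\tag{2}$$

If $0<\kappa<1$, each summand is at most $n_a-1$, and that of a type attaining $\kappa$ is at most $n_a-2$. Therefore

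$$\Psi(\mathbf n,\mathbf n')\ge N-q\ \text{ if }\kappa\ge1,\qquad \Psi(\mathbf n,\mathbf n')\le N-q-1\ \text{ if }\kappa<1.\tag{3}$$

## IV. Main Results

### A. A Distributed Stopping Rule

An agent decides once its view has an explanation that has lasted long enough.

> **Algorithm 1** (agent $i$, time $t$)
>
> 1. If undecided, look for $\mathbf m\in\mathcal K$ and an integer $\sigma\ge0$ such that:
>    - $t\ge(|\mathbf m|+\Psi(\mathbf m))(T+\sigma)$, and
>    - some agent has the view $h_i(t)$ in some execution of $\mathbf m$ that satisfies Assumption 1 and has delays at most $\sigma$.
> 2. If such a pair exists, announce $\lambda^*(\mathbf m)$.
> 3. Broadcast $(h_i(t),d_i(t))$.

The analysis uses the tree of views and its message-counting equations, which come from [4], [6]. For a competing execution these equations are only inequalities, because its messages may still be in transit. An integer potential limits how long the inequalities can remain strict.

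*Lemma 1:* Let $E$ be an execution of $\mathbf n$ satisfying Assumptions 1 and 2. Let $E'$ be an execution of $\mathbf n'$ with arbitrary graphs and arbitrary, possibly infinite, delays. Suppose that an agent of $E$ and an agent of $E'$ have the same view at a time $t\ge(N+\Psi(\mathbf n,\mathbf n'))B$. Then $\mathbf n'$ contains an integer vector $c\,\mathbf n$ with $c>0$. If $E'$ satisfies Assumption 1 with the same $T$, then $\mathbf n'=c\,\mathbf n$.

*Proof:* Write $\Psi=\Psi(\mathbf n,\mathbf n')$. In $E$, the set of agents whose views include a given view $h_j(s)$ grows every $B$ steps until it includes everyone. So the common view includes every view held in $E$ at times $s\le t-(N-1)B$, and each of these is also held in $E'$. Taking $s=0$ gives $\kappa>0$, so $\Psi\ge0$. Below we use only times $s\le(\Psi+1)B\le t-(N-1)B$.

A *class* $A$ is a view held in $E$ at such a time. Let $n(A)\ge1$ and $n'(A)\ge1$ count its holders in $E$ and $E'$. Its *children* are the classes at the next time that extend it. Summing over the children $F$ gives

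$$\sum_F n(F)=n(A),\qquad\sum_F n'(F)\le n'(A).\tag{4}$$

Call $A$ *low* if $n'(A)\le\kappa n(A)$, and *high* otherwise. There is a low class at time $0$, and by (4) every low class has a low child. Put

$$\psi(A)=\min\{n'(A)-1,\lfloor\kappa n(A)\rfloor\}\ge0.$$

We claim that $\sum_F\psi(F)\le\psi(A)$.

- If $A$ is low, then $\sum_F\psi(F)\le\sum_F(n'(F)-1)\le n'(A)-1=\psi(A)$. Equality forces a single child, with the same holders as $A$ in both executions.
- If $A$ is high, then $\sum_F\psi(F)\le\sum_F\lfloor\kappa n(F)\rfloor\le\lfloor\kappa n(A)\rfloor=\psi(A)$. Equality forces all children to be high, since a low child has $\psi(F)<\lfloor\kappa n(F)\rfloor$.

The sum of $\psi$ over the classes at time $s$ is thus a nonincreasing nonnegative integer that starts at $\Psi$. It is constant on one of the first $\Psi+1$ intervals of length $B$, say $[s,s+B]$. On this interval low classes keep their holders in both executions, and high classes have only high descendants.

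Let $c$ be the least ratio $n'(A)/n(A)$ at time $s$. It remains the least ratio throughout the interval. The holders of the classes of ratio $c$ form sets $Z$ in $E$ and $Z'$ in $E'$ that do not change during the interval.

Take a class $A$ of ratio $c$ at a time $u\in[s,s+T)$. It has a single child with the same holders, so all its holders in both executions have the same out-degree $d$ at step $u$. For each class $F$ at a time in $(u,s+B]$, let $m(F)$ count the copies of $(A,d)$ in the last multiset recorded in $F$. In $E$ all copies arrive by time $s+B$, so $\sum_Fm(F)n(F)=d\,n(A)$. Counting copies in $E'$ gives

$$d\,n'(A)\ \ge\ \sum_Fm(F)\,n'(F)\ \ge\ c\sum_Fm(F)\,n(F)\ =\ d\,n'(A).$$

Both inequalities are therefore equalities. By the second, every $F$ with $m(F)>0$ has ratio $c$. By the first, every copy sent in $E'$ is received by a holder of such an $F$. Hence no link leaves $Z$ or $Z'$ during steps $s,\dots,s+T-1$.

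By Assumption 1, $Z$ consists of all agents of $E$, so the types of $Z'$ form $c\,\mathbf n$. If $E'$ satisfies Assumption 1, then $Z'$ consists of all agents of $E'$. ∎

*Theorem 1:* Algorithm 1 is valid. Under Assumptions 1–3, all agents of a fleet $\mathbf n\in\mathcal K$ with $\Psi(\mathbf n)<\infty$ decide by time $(N+\Psi(\mathbf n))(T+\bar\tau)$.

*Proof:* Suppose that an agent announces $\lambda^*(\mathbf m)\ne\lambda^*(\mathbf n)$. Then $\mathbf n$ is a rival of $\mathbf m$, so $\Psi(\mathbf m,\mathbf n)\le\Psi(\mathbf m)$. Apply Lemma 1 with the execution found in line 1 as $E$ and the actual execution as $E'$. It gives $\mathbf n=c\,\mathbf m$, so the prices agree, a contradiction. At the stated time the pair $(\mathbf n,\bar\tau)$ passes the test in line 1. ∎

*Remark 1:* Lemma 1 allows infinite delays in $E'$, so packet losses can prevent a decision but cannot cause a wrong one. The search in line 1 is finite, since $|\mathbf m|\le t+1$, $\sigma\le t$, and every type of $\mathbf m$ appears in the view. It requires access to $\mathcal K$ and $\Psi$, and no computational efficiency is claimed.

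### B. A Matching Lower Bound

*Theorem 2:* Let $\mathbf n\in\mathcal K$, and let $\mathbf n'$ be a rival that contains $\mathbf n$. Let $e\in\{0,1,2\}$ count how many of the following conditions fail:

(a) some type occurs exactly once in $\mathbf n$;

(b) $\mathbf n'$ has a type that does not occur in $\mathbf n$.

Then, for all $T\ge1$ and $\bar\tau\ge0$,

$$t^*(\mathbf n,\bar\tau)\ge\big(N+\Psi(\mathbf n,\mathbf n')-e\big)(T+\bar\tau).$$

*Proof:* We construct executions $E$ of $\mathbf n$ and $E'$ of $\mathbf n'$ that one agent cannot tell apart. We first work in *rounds*, each with a strongly connected graph, and convert rounds to steps at the end. In $E$ every message arrives at the end of its round. In $E'$ a link is either *prompt*, with the same timing, or *withheld* until the construction is over.

*Groups.* We maintain disjoint *groups* $(A,A')$. Here $A$ and $A'$ are nonempty sets of agents of $E$ and $E'$, all with the same view. The *size* of the group is $(|A|,|A'|)$. Every round will have the following properties:

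- the members of an old group have equal out-degrees;
- each new group lies within an old group;
- the members of a new group receive equally many messages from each old group, and no other messages.

These properties keep the views within each group equal.

Agents of $E'$ outside all groups are *hidden*. A hidden agent has withheld links to all other agents. For grouped agents of $E'$ we specify only the prompt links. An agent is *unsaturated* if these are fewer than the out-degree of its group in $E$. Its remaining links are withheld, and one of them goes to a hidden agent. There are enough recipients because $|\mathbf n'|\ge N$. Provided a hidden agent exists, the graph of $E'$ is strongly connected whenever

$$\text{every grouped agent reaches an unsaturated agent along prompt links.}\tag{5}$$

Paths of length zero are allowed in (5).

Initially each type $a$ of $\mathbf n$ forms one group, of size $(n_a,\min\{n'_a,\lfloor\kappa n_a\rfloor+1\})$. The quantity

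$$P=\sum_{\text{groups}}(|A'|-1)$$

then equals $\Psi(\mathbf n,\mathbf n')$. Each round of Stages 1 and 2 lowers $P$ by exactly one.

Under (b), a hidden agent exists from the start. If none exists, then $|\mathbf n'|>N$ implies that Stage 1 is nonempty. In that case we perform its first removal at time $0$ without spending a round, which creates a hidden agent.

*Stage 1: equalizing the groups.* Suppose that some group has $|A'|>|A|$. Put $r_A=|A'|/|A|$. Choose a group $Z$ that maximizes $(|Z'|-1)/|Z|$, and call the maximum $\theta\ge1$. The round will remove one agent $z$ from $Z'$. Every group satisfies

$$\theta|A|\le|A'|\le\theta|A|+1.\tag{6}$$

The right inequality follows from the choice of $\theta$. The left one holds initially because $\theta\le\kappa\le r_A$. It persists because the removal makes the ratio of $Z$ equal to $\theta$, and $\theta$ never increases. Let $r^+$ denote the ratios after the removal.

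Call a group $A\ne Z$ *light* if $r_A\le r_Z=\theta+1/|Z|$, and *heavy* otherwise. Let $H_1,\dots,H_h$ be the heavy groups. Write $A\Rightarrow F$ for all links from $A$ to $F$ other than loops. The graph of $E$ consists of

$$A\Rightarrow Z\ \text{ for all }A\text{ (including }Z),\qquad Z\Rightarrow A\ \text{ for light }A,\qquad Z\Rightarrow H_1\Rightarrow\dots\Rightarrow H_h.$$

It is strongly connected. Let $d_A$ be the out-degree in $A$, and let $m_{FA}$ be the number of messages that each agent of $F$ receives from $A$.

We claim that the mean of $r^+$ over the out-neighbors of an agent of $A$ is at most $r_A$. The excess $r^+-\theta$ is zero on $Z$ and at most $1/|Z|$ at each light agent. By (6), it sums to at most one over the agents of a heavy group.

- If $A$ is light, the mean excess is $0\le r_A-\theta$.
- If $A$ is heavy, a total excess of at most one is spread over at least $|Z|$ out-neighbors. The mean is at most $1/|Z|<r_A-\theta$.
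- If $A=Z$ and $h\ge1$, the out-neighbors in $Z\cup H_1$ number at least $|Z|$ and have total excess at most one. All others are light. The mean is therefore at most $1/|Z|=r_Z-\theta$, which also holds when $h=0$.

This proves the claim, and so

$$\sum_Fm_{FA}|F|=d_A|A|,\qquad\sum_Fm_{FA}|F|\,r_F^+\le d_A|A'|.\tag{7}$$

In $E'$, each member of $F'\setminus\{z\}$ needs $m_{FA}$ distinct prompt senders from $A'$. Inside $Z'$, take a circulant digraph of degree $|Z|-1$ and delete the links into $z$. Serve every other requirement in turn from the $m_{FA}\le|A|\le|A'|$ least loaded members of $A'$. The loads within a group never differ by more than one, so by (7) no load exceeds $d_A$.

It remains to enforce (5). Call a nonempty set $S$ of saturated agents a *trap* if it is strongly connected by prompt links and no prompt link leaves it. For a trap, put $c_A=|S\cap A'|/|A|$. Counting the prompt links from $A'$ into $S$ gives

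$$d_A|A|\,c_A\ \le\ \sum_Fm_{FA}\,|(S\cap F')\setminus\{z\}|\ \le\ \sum_Fm_{FA}|F|\,c_F.\tag{8}$$

By (7) and (8), $c_A$ is at most a weighted mean of the values $c_F$ of the groups to which $A$ sends. The graph of $E$ is strongly connected, so all $c_A$ equal their maximum, and (8) holds with equality. Hence a trap meets every group, excludes $z$, and is entered by no prompt link.

An agent that reaches no unsaturated agent reaches a trap, and thus lies in it. In particular, $z$ reaches an unsaturated agent $w$. Suppose that a trap $S$ exists. Choose $u\in S$ in the group of $w$, and replace one prompt link $(u,v)$ by $(w,v)$. The graph stays simple and all reception counts are unchanged. Now $u$ is unsaturated, and $w$ reaches $u$ through $v$. The set of agents that reach an unsaturated agent has therefore grown. Repeating this step yields (5).

Stage 1 ends with $|A'|=|A|$ in every group.

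*Stage 2: shrinking the groups.* Fix a group of size $(1,1)$ and call it the *hub*. It exists under (a). Otherwise split it off from any group, which lowers $P$ by one without using a round.

In this stage every group is either *even*, of size $(m,m)$, or *short*, of size $(m,m-1)$. While $P>0$, choose a group $Z$ with the largest $j=|Z'|\ge2$. The round turns it into a short group $Z^+$ of size $(j,j-1)$. Since $j$ never increases, every short group created earlier has $m\ge j$. Use the following links in $E$, and as prompt links in $E'$.

- If $Z$ is even, all its members send to the hub. Then $Z^+$ is $Z$ with one agent of $Z'$ removed.
- If $Z$ is short, its members form, in each execution, a directed path that ends at the hub. The first agents of the two paths become a new group of size $(1,1)$. The others form $Z^+$.
- The members of all other even groups, except the hub, send to the hub.
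- In every other short group, of size $(m,m-1)$, exactly $m-j$ agents on each side send to the hub. The remaining agents, $j$ in $E$ and $j-1$ in $E'$, send to the members of $Z^+$ along a perfect matching.
- The hub sends to all other members of the new groups.

The hub has out-degree $N-1$ in $E$, and every other grouped agent has out-degree one. Reception counts agree within each new group. All grouped agents reach the hub, so the graph of $E$ is strongly connected. In $E'$ the hub has at most $N-2$ prompt links, because $Z^+$ is short. It is thus unsaturated, and (5) holds.

*Stage 3: delaying the news.* Now $|A'|=1$ in every group, and all $N$ agents of $E$ are still grouped. In each round, choose a grouped agent $i$ of $E$ other than the hub. In $E$, the hub sends to everyone, $i$ sends to the hub, and all remaining agents send to $i$. This graph is strongly connected. Agent $i$ then leaves its group, and the group is dissolved if it has no agent of $E$ left.

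In $E'$, the member of $i$'s group sends promptly to the hub, and the hub sends promptly to the members of the other surviving groups. There are at most $N-2$ of these. The hub and the grouped agents without prompt links are unsaturated, so (5) holds. Reception counts again agree within the surviving groups. This stage lasts $N-1$ rounds.

*From rounds to steps.* The two hubs have equal views after $K\ge\Psi(\mathbf n,\mathbf n')-e+N-1$ rounds, numbered $0,\dots,K-1$. Use directed cycles in all later rounds.

Replace round $k$ by the $B$ steps starting at $kB$. The first $T-1$ steps have no links, and the last $\bar\tau+1$ steps repeat the graph of the round. Messages of $E$ and prompt messages of $E'$ arrive at time $(k+1)B$. Withheld messages arrive at time $(K+1)B$.

Both executions satisfy Assumption 1. The delays of $E$ are at most $\bar\tau$, and those of $E'$ are bounded. Nothing arrives strictly between consecutive multiples of $B$, so the views within each group remain equal. Both hubs have out-degree one in round $K$. Their views therefore agree through time $(K+1)B-1$, and an announcement made by then would be wrong in one of the two executions. ∎

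*Corollary 1:* If some rival contains $\mathbf n$, then

$$(N+\Psi(\mathbf n)-2)B\le t^*(\mathbf n,\bar\tau)\le(N+\Psi(\mathbf n))B.$$

For any $\mathbf n\in\mathcal K$, some valid algorithm makes all agents decide in every execution of $\mathbf n$ if and only if $\Psi(\mathbf n)<\infty$. Equivalently, some multiple of $\mathbf n$ is contained in no rival.

*Proof:* By (3), when rivals containing $\mathbf n$ exist, they alone determine $\Psi(\mathbf n)$. The bounds then follow from Theorems 1 and 2. If $\Psi(\mathbf n)=\infty$, Theorem 2 gives arbitrarily long execution prefixes with an undecided agent. For fixed $\mathbf n,T,\bar\tau$ there are finitely many prefixes of each length. König's lemma then gives an execution in which some agent never decides. The last statement follows from (2). ∎

*Remark 2:* Theorem 2 also applies to announcements with error at most $\epsilon$, provided the prices of $\mathbf n$ and $\mathbf n'$ differ by more than $2\epsilon$.

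### C. Unknown Connectivity Period

The parameters $T$ and $\bar\tau$ enter the decision time only through their sum, but ignorance of $T$ has a different effect. The negative half of the next result uses the covering argument of Angluin [8]; see also [5].

*Theorem 3:* Require validity for every $T$ as well as every $\bar\tau$. Let $\mathbf n\in\mathcal K$ have at least two types, and let $g$ be the greatest common divisor of its multiplicities.

1) If no rival contains $\mathbf n/g$, the agents can decide within $(2N-q-1)(T+\bar\tau)$ steps.
2) Otherwise there is a fixed network without delays on which no valid algorithm ever decides.

*Proof:* For 1), let Algorithm 1 also search over $T$, and restrict it to fleets $\mathbf m$ that satisfy the hypothesis of 1). If the test succeeds and the true fleet is a rival of $\mathbf m$, Lemma 1 shows that this rival contains an integer vector $c\,\mathbf m$ with $c>0$. It then contains $\mathbf m/\gcd(\mathbf m)$, a contradiction. The algorithm is therefore valid. No rival contains $\mathbf n$, so (3) gives the time bound.

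For 2), place $\mathbf n/g$ on a directed cycle, and place $\mathbf n$ on a cycle that repeats this pattern $g$ times. Corresponding agents always have equal views. Given $t$, let the rival run the short cycle for $t$ steps with its other agents isolated, and use the complete graph afterwards. This satisfies Assumption 1 with period $t+1$. Hence no agent of $\mathbf n$ can decide by time $t$. ∎

### D. Impossibility of Switching Off

An agent *halts* at time $H$ if it has decided and irrevocably sends nothing from step $H$ on. Its links remain in $\mathcal G(t)$ but carry no messages. Koo and Toueg [9] showed that message losses obstruct termination. We use a descent argument in the same spirit, although here no message is lost and every graph is strongly connected.

*Theorem 4:* Let $\mathbf n\in\mathcal K$ and $N\ge3$. Suppose that for each agent there is a rival that differs from $\mathbf n$ only in that agent's type. Then no valid algorithm makes all agents halt in every execution of $\mathbf n$. This holds even with identifiers, known $N$ and $T=1$, on a directed cycle that reverses at most once.

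*Proof:* Suppose that such an algorithm exists. We may assume that agents transmit their views until they halt. Fix a directed cycle on the agents, and call an execution *static* if it uses this cycle at every step. A *chain* is a sequence of messages in which each message reaches the sender of the next by the time the next is sent.

Choose a static execution and an agent $v$ that minimize the length $k$ of the longest chain that has reached $v$ when it halts. Let $H$ be its halting time, and let $u\to w\to v$ be consecutive on the cycle.

Call a message *relevant* if it lies on a chain that reaches $v$ by time $H$. For steps $0,\dots,H-1$, keep the delays of the relevant messages and set every other arrival time to $H+1$. Everything that the sender of a relevant message had received is itself relevant. By induction the relevant messages are unchanged, so $v$ still halts at $H$ with the same view.

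If $k\le1$, only messages from $w$ to $v$ arrive by time $H$. The view of $v$ then does not depend on the type of $u$, which contradicts validity. So $k\ge2$.

A chain that reaches $u$ by time $H$ consists of relevant messages, and it extends to $v$ by at least two more. Its length is at most $k-2$. Hence every chain ending in a message sent by $u$ before step $H$ has length at most $k-1$.

Now reverse the cycle from step $H$ on, with zero delays. The only in-neighbor of $w$ becomes $v$, which has halted. Assumptions 1 and 2 hold, so $w$ halts at some time $H'$. It has received only messages sent by $u$ before step $H$.

Finally, leave the cycle unreversed, and instead postpone all messages of steps $H,\dots,H'-1$ until after time $H'$. This execution is static and has bounded delays. Agent $w$ has the same view through time $H'$, since its out-degree is always one. It therefore halts with longest chain at most $k-1$, which contradicts the choice of $k$. ∎

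*Remark 3:* Both imperfections are needed. Suppose that $N$ is known, so that Algorithm 1 decides. On a fixed graph, an agent that decides or hears a decision can forward it once and halt. With a known $\bar\tau$, it can forward the decision for $(N-1)B$ steps and halt.

## V. Case Studies

### A. Common Kinds of Prior Knowledge

In each row of Table I, $\mathcal K$ consists of all fleets that satisfy Assumption 3 and the stated knowledge. We assume that some type occurs exactly once in $\mathbf n$. In row 5, $q_+$ is the number of types with positive demand, and the types of $\mathbf n$ with zero demand are assumed to have $x_a^{\min}=0$.

**TABLE I. Optimal worst-case decision time**

| Row | Prior knowledge | $t^*/(T+\bar\tau)$ |
|---|---|---|
| 1 | Labels are distinct | $N$ |
| 2 | Exactly one agent is labeled as the slack bus | $2N-1$ |
| 3 | The value of $N$ | $2N-q-1$ |
| 4 | At most $U$ agents, where $U>N$ | between $N+U-q-1$ and $N+U-q$ |
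| 5 | The value of $D$, and all $D_a\ge0$ | $2N-q_+$ |
| 6 | $D\le\bar D$, and all $D_a\ge0$ | between $\lfloor\bar D/D\rfloor N$ and $(1+\bar D/D)N$ |
| 7 | None | $\infty$ |

The upper bounds follow from Theorem 1. Formula (1) gives $\Psi\le0$ in row 1 and $\Psi\le U-q$ in row 4. In rows 2 and 6, use (2) with $\kappa\le1$ and $\kappa\le\bar D/D$, respectively. In row 3, use (3). In row 5 we have $\kappa\le1$, and $\kappa=1$ forces $n'_a=n_a$ whenever $D_a>0$. Together with (3), this gives $\Psi\le N-q_+$.

For the lower bounds we construct rivals. Take a multiset $\mathbf m$, a price $\lambda'\ne\lambda^*(\mathbf n)$ and a demand $\delta$ such that

$$\rho=\delta+\sum_am_a\big(D_a-x_a(\lambda')\big)>0.$$

Add to $\mathbf m$ one generator of a new type, with demand $\delta$, range $[0,L]$ for some $L>\rho$, and cost $(x-\rho+\lambda'/2)^2$. The resulting fleet has the unique price $\lambda'$. In rows 5 and 6, take $\delta=0$ and $\lambda'$ sufficiently low. This gives $\rho>0$ for the choices below, because Assumption 3 implies $D>\sum_an_ax_a^{\min}$. In the other rows, take $\delta$ large.

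- *Row 1:* Take $\mathbf m=\mathbf n$.
- *Row 2:* Add to $\mathbf n$ one copy of each type other than the slack bus.
- *Row 4:* Starting from $\mathbf n$, repeatedly add an agent of a type with least $m_a/n_a$, until $|\mathbf m|=U-1$. Then $m_a-1\le\kappa n_a$ for all $a$, so the rival has index $U-1-q$.
- *Row 5:* Add to $\mathbf n$ one copy of each type with zero demand.
- *Rows 6 and 7:* Take $\mathbf m=k\mathbf n$, with $k=\lfloor\bar D/D\rfloor$ and with arbitrary $k$, respectively.

In each case Theorem 2 applies with $e=0$.

In row 3, obtain $\mathbf m$ by deleting one agent of a most frequent type. If $q<N$, start the construction of Theorem 2 in Stage 2 with that group short, so that $P=N-q-1$. If $q=N$, start in Stage 3 with the deleted agent ungrouped, which leaves $N-2$ rounds.

Without delays and with $T=1$, row 2 is the single-leader setting of [7]. A lower bound of $2N-1$ for counting was already known there, and no priority is claimed for that case.

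### B. The Cost of Not Knowing the Delay Bound

Let $\mathbf n$ consist of a slack bus and $N-1$ identical units. Suppose that the only uncertainty is whether one further generator, of a new type that changes the price, is connected. If $\bar\tau$ is known, the agents can wait $NB$ steps and check whether they have heard of it. If $\bar\tau$ is unknown, Theorems 1 and 2 give $t^*=(2N-2)B$. The possibility of long delays thus nearly doubles the worst-case decision time, even over executions in which no message is delayed.

### C. A Four-Generator System

The system in [1, Section V-B] has $N=4$ and $T=\bar\tau=3$. Its first two generators have identical data, and all demands are positive, so $q=q_+=3$. Suppose that the agents know $T$, know that $D=1500$ MW, and know that demands are nonnegative. By row 5, they can announce the exact price within $5\cdot6=30$ steps for every switching sequence and delay pattern with these parameters. No valid algorithm guarantees 29 steps.

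## VI. Conclusions

For deterministic agents that know the connectivity period, the convergence guarantee of [1] can be strengthened to an exact decision precisely when $\Psi$ is finite. The time $(N+\Psi)(T+\bar\tau)$ is achievable without knowing the delay bound. It is optimal within $2(T+\bar\tau)$ steps whenever some rival contains the true fleet. Under the hypotheses of Theorem 4, the guarantee cannot be strengthened further to halting. The optimal time for general prior knowledge with no such rival remains open, as does the effect of limiting the message size.
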